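# THE MARGIN OF THE HALFSPACE MATRIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** Let $H_n$ be the sign matrix whose rows are the truth tables of all halfspaces on $\{-1,1\}^n$. Sherstov (2008) separated margin complexity from dimension complexity by showing that $\operatorname{mc}(H_n)=\Omega(2^{n/4}/\sqrt n)$. The trivial upper bound is $2^{n/2}$. We study how far this separation can be improved, and prove that the exponent lies strictly between $1/3$ and $1/2$.

First, we show that $\operatorname{mc}(H_n)=O(2^{0.424n})$. The embedding is explicit: its kernel is a Gaussian kernel plus the identity. The proof also shows that every halfspace on the cube has correlation $\Omega(2^{-0.424n})$ with some parity, under every distribution.

Second, we show that $\operatorname{mc}(H_n)\geqslant 2^{(1/3+\epsilon)n}$ for all large $n$, where $\epsilon>0$ is a very small absolute constant. Halfspaces with typical Gaussian weights cannot give an exponent above $1/3$.

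Finally, we show that the upper bound fails for intersections of two halfspaces on the cube. Their margin complexity is $2^{n/2-o(n)}$.

**Keywords.** Linear threshold functions, margin complexity, discrepancy, kernel methods, anticoncentration.

**Subject classification.** 68Q11, 68Q17, 68Q32.

## 1. Introduction

A *halfspace* is a function $f:\{-1,1\}^n\to\{-1,1\}$ of the form $f(x)=\operatorname{sign}(w\cdot x-\theta)$, where $w\cdot x-\theta$ vanishes nowhere on the cube. The *halfspace matrix* $H_n=[f(x)]_{f,x}$ has one row for each halfspace and one column for each input. Its *margin complexity* $\operatorname{mc}(H_n)$ is the least $1/\gamma$ for which there are unit vectors $\mathbf u_f,\mathbf v_x$, in any dimension, with $f(x)\langle\mathbf u_f,\mathbf v_x\rangle\geqslant\gamma>0$ for all $f,x$. It measures how well the best kernel separates all halfspaces at once.

Sherstov (2008) introduced halfspace matrices and used them to show that low dimension does not imply large margin. Although $H_n$ embeds in dimension $n+1$, he deduced from work of Goldmann, Håstad & Razborov (1992) the lower bound in

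$$\Omega(2^{n/4}/\sqrt n)\;\leqslant\;\operatorname{mc}(H_n)\;\leqslant\;2^{n/2}. \tag{1.1}$$

The upper bound holds for every sign matrix with $2^n$ columns. We improve both sides of (1.1) by exponential factors.

**1.1. Complexity of sign matrices.** An exponential gap between dimension and margin complexity was found independently by Buhrman, Vereshchagin & de Wolf (2007), and it has since been strengthened in several respects. Sherstov (2013, 2021) obtained margin complexity $2^{\Omega(n)}$ with only $2^n$ halfspaces as rows. Hatami, Hosseini & Lovett (2020) obtained margin complexity polynomial in the size of the matrix with dimension 3. We are not aware of a published improvement to either exponent in (1.1).

One might expect the trivial bound to be tight. Some halfspaces need integer weights $2^{\Theta(n\log n)}$ (Håstad 1994), so the natural embedding of $H_n$ is far worse than the trivial one. Moreover, small VC dimension alone gives little control over the margin (Ben-David, Eiron & Simon 2002). Our first result shows that halfspaces nevertheless admit an exponential saving.

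THEOREM 1.2 (Upper bound). *For $n\geqslant2$,*
$$\operatorname{mc}(H_n)=O\big((n\log n)^{1/3}(1+\sqrt2)^{n/3}\big)=O(2^{0.424n}).$$
*This bound is achieved with column vectors whose inner products are proportional to $(\sqrt2-1)^{\operatorname{dist}(x,y)}+\mathbf 1[x=y]$, where $\operatorname{dist}$ is Hamming distance.*

The next natural candidate for the exponent is $1/3$. We will see that Gaussian weights give the lower bound $2^{n/3}/n^{O(1)}$, and that a family containing almost all Gaussian halfspaces has margin complexity $O(n2^{n/3})$. Our second result rules out this candidate as well.

THEOREM 1.3 (Lower bound). *There is an absolute constant $\epsilon>0$ such that $\operatorname{mc}(H_n)\geqslant2^{(1/3+\epsilon)n}$ for all sufficiently large $n$.*

The proof gives $\epsilon=2^{-2405}$, which we have not tried to optimize. The numerical gain is thus from $1/4$ to $1/3$, and the role of $\epsilon$ is to show that $1/3$ is not the answer. We do not determine the exact exponent.

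**1.2. Communication complexity.** Linial & Shraibman (2009) proved that $\operatorname{disc}(A)=\Theta(1/\operatorname{mc}(A))$ for every sign matrix $A$, where $\operatorname{disc}$ is the minimum discrepancy over all distributions. Our theorems therefore have the following immediate consequence.

COROLLARY 1.4 (Discrepancy). *Let $F:Y\times\{-1,1\}^n\to\{-1,1\}$, with $Y$ finite, be such that $F(y,\cdot)$ is a halfspace for each $y$. Then $\operatorname{disc}(F)=\Omega(2^{-0.424n})$. For $F=H_n$, one has $\operatorname{disc}(F)=O(2^{-(1/3+\epsilon)n})$.*

**1.3. Learning theory.** A Boolean function can have correlation as small as $2^{-n/2}$ with every parity $\chi_T(x)=\prod_{i\in T}x_i$. The proof of Theorem 1.2 shows that no distribution makes a halfspace this hard.

COROLLARY 1.5 (Correlation with parities). *For every halfspace $f$ and every distribution $\mu$ on $\{-1,1\}^n$, there is a set $T$ with $|\mathbf E_\mu[f\chi_T]|=\Omega(2^{-0.424n})$.*

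Intersections of two halfspaces can have threshold degree $\Omega(n)$ (Sherstov 2013). We show that no kernel improves on the trivial exponent for this class.

THEOREM 1.6 (Intersections). *Let $H_n^{\wedge}$ be the matrix of all intersections of two halfspaces on $\{-1,1\}^n$. Then $\operatorname{mc}(H_n^{\wedge})=2^{n/2-o(n)}$.*

**1.4. Our techniques.** For the upper bound, we add symmetric integer noise to $x$, which takes it outside the cube, and average the sign of $w\cdot x-\theta$. By symmetry the average never has the wrong sign, and the noise damps the frequencies that are expensive for our kernel. To bound the average from below, we compare the noise with a uniformly random point of the cube. This comparison follows Halász (1977) and Kahn, Komlós & Szemerédi (1995). Anticoncentration was applied to low-weight approximation of halfspaces by Diakonikolas & Servedio (2013). We also use the standard expansion of the sign function into exponentials; see Esfandiari & Hajiaghayi (2026) for a recent application to halfspaces.

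For the lower bound, we use halfspaces with two tiers of weights. The lower tier is Gaussian. It forces a sign-representing function to be large on average over a set $S$ of our choice. Its analysis is in the spirit of the hidden-direction arguments of Diakonikolas, Kane & Stewart (2017).

The upper tier is a linear form $L$ that vanishes on $S$. We design it so that any function agreeing in sign with $L$ has norm much larger than its average magnitude on $S$. The key point is that this amplification exceeds $2^n/|S|$, which is the price of restricting attention to $S$. In the construction we substitute a linear form for the quotient in a modular equation, an idea taken from Sherstov (2013, 2021).

**Organization.** Section 2 contains preliminaries, and Section 3 proves the upper bound. Section 4 analyzes Gaussian weights. Sections 5 and 6 construct the upper tier and prove Theorem 1.3. Section 7 treats intersections.

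## 2. Preliminaries

**2.1. Notation.** We put $\operatorname{sign}(0)=0$. For a finite set $S$, the symbol $\mathbf E_S$ denotes the uniform average over $S$. For a real function $Q$, we write $Q^+=\max\{Q,0\}$ and $Q^-=\max\{-Q,0\}$. We use the classical fact that every halfspace has a representation with integers $w_i,\theta$ of magnitude $2^{O(n\log n)}$ (Muroga 1971).

Every function on the cube has a Fourier expansion $p=\sum_T\hat p(T)\chi_T$. For real $p$, define
$$\|p\|_*=\Big(\sum_T\binom n{|T|}\hat p(T)^2\Big)^{1/2}.$$
By Parseval's identity and the Cauchy–Schwarz inequality,
$$\mathbf E|p|\leqslant\|p\|_*,\qquad \sum_T|\hat p(T)|\leqslant\sqrt{n+1}\,\|p\|_*. \tag{2.1}$$

**2.2. Sign matrices.** Let $A=[f(x)]_{f,x}$ be the matrix of a class $\mathcal C$ of Boolean functions. By rescaling, $\operatorname{mc}(A)$ is the least $R$ for which there are vectors with $\|\mathbf u_f\|\leqslant R$, $\|\mathbf v_x\|\leqslant1$, and $f(x)\langle\mathbf u_f,\mathbf v_x\rangle\geqslant1$. Averaging a kernel over a symmetry group is a familiar device; see Daniely, Linial & Shalev-Shwartz (2014). We need the following version.

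LEMMA 2.2 (Symmetrization). *Suppose that $\mathcal C$ is closed under permuting and negating variables. Then each $f\in\mathcal C$ has a function $p$ with $fp\geqslant1$ everywhere and $\|p\|_*\leqslant\operatorname{mc}(A)$.*

PROOF. Fix vectors as above with $R=\operatorname{mc}(A)$, and write $\mathbf v(x)=\mathbf v_x$. For a permutation $\pi$ and $s\in\{-1,1\}^n$, let $g_{\pi,s}$ be the map that moves coordinate $i$ to position $\pi(i)$ and then multiplies coordinatewise by $s$. Let $\mathbf u_\pi(s)$ be the vector assigned to $f\circ g_{\pi,s}^{-1}$. Put
$$p(x)=\mathbf E_{\pi,s}\langle\mathbf u_\pi(s),\mathbf v(g_{\pi,s}(x))\rangle .$$
Then $fp\geqslant1$. Expanding both vector-valued functions in characters and averaging over $s$ gives $\hat p(T)=\mathbf E_\pi\langle\hat{\mathbf u}_\pi(\pi T),\hat{\mathbf v}(\pi T)\rangle$. By Parseval's identity, $\mathbf E_\pi\|\hat{\mathbf v}(\pi T)\|^2\leqslant1/\binom n{|T|}$. Hence, by Cauchy–Schwarz,
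$$\binom n{|T|}\hat p(T)^2\leqslant\mathbf E_\pi\|\hat{\mathbf u}_\pi(\pi T)\|^2 .$$
The right side sums over $T$ to at most $R^2$. □

## 3. An embedding of all halfspaces

Let $\alpha=1-1/\sqrt2$ and $\nu(T)=\alpha^{|T|}(1-\alpha)^{n-|T|}$. Then $\sum_T\nu(T)=1$ and
$$\sum_T\nu(T)\chi_T(x)\chi_T(y)=(\sqrt2-1)^{\operatorname{dist}(x,y)}. \tag{3.1}$$
For a complex function $p$ on the cube, put $\|p\|_\nu^2=\sum_T|\hat p(T)|^2/\nu(T)$. We have $e^{\mathbf i\omega w\cdot x}=\prod_i(\cos\omega w_i+\mathbf i\,x_i\sin\omega w_i)$, as well as $1/(1-\alpha)=\sqrt2$ and $1/\alpha=2+\sqrt2$. Therefore
$$\|e^{\mathbf i\omega w\cdot x}\|_\nu^2=\prod_{i=1}^n\big(\sqrt2+2\sin^2\omega w_i\big). \tag{3.2}$$

The noise that we add is described by the function
$$\Phi(y)=\frac{c^2+\cos^2y}{2c},\qquad\text{where } c=\frac{\sqrt{2+\sqrt2}}2 .$$

PROPOSITION 3.3. *For all real $y$, one has $\Phi(y)\geqslant|\cos y|$ and*
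$$\Phi(y)^2\big(\sqrt2+2\sin^2y\big)\leqslant\Big(\frac{1+\sqrt2}2\Big)^2 .$$

PROOF. The first claim is the inequality of arithmetic and geometric means. For the second, consider the three numbers $c^2+\cos^2y$, $\;c^2+\cos^2y$, and $\sqrt2+2\sin^2y$. Their sum is $6c^2$, so their product is at most $8c^6$. The left side is thus at most $2c^4=((1+\sqrt2)/2)^2$. □

Fix a halfspace $f=\operatorname{sign}t$, where $t(x)=w\cdot x-\theta$ has integer coefficients of magnitude $2^{O(n\log n)}$. Define
$$\operatorname{rk}(x)=|\{y\in\{-1,1\}^n:|t(y)|\leqslant|t(x)|\}|.$$
The next lemma replaces the distance of $x$ from the hyperplane by this rank.

LEMMA 3.4 (Margin proportional to rank). *There is a real function $p$ such that $f(x)p(x)\geqslant\operatorname{rk}(x)$ for all $x$, and $\|p\|_\nu=O(n\log n)\,(1+\sqrt2)^n$.*

PROOF. Write $\Phi(y)=\sum_{j\in\{-2,0,2\}}m(j)e^{\mathbf ijy}$, where $m(0)=(2c^2+1)/(4c)$ and $m(\pm2)=1/(8c)$. Extend $m$ to a product measure on $\{-2,0,2\}^n$. This measure is nonnegative and symmetric; we do not normalize it. Put
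$$q(x)=\sum_\xi m(\xi)\operatorname{sign}(t(x)+w\cdot\xi).$$
We show that $p=3\cdot2^nq$ has the required properties.

Fix $x$ and let $\tau=|t(x)|$. Pairing $\xi$ with $-\xi$ gives
$$f(x)q(x)\geqslant m\{\xi:|w\cdot\xi|<\tau\}.$$
The function $\Lambda(z)=\max\{0,1-|z|/\tau\}$ equals $\int F(\omega)e^{\mathbf i\omega z}\,d\omega$ for a nonnegative integrable $F$, the Fejér kernel. Thus, for any real $s$ and uniform $y\in\{-1,1\}^n$,
$$\begin{aligned}
\mathbf E_y\Lambda(w\cdot y-s)&\leqslant\int F(\omega)\prod_i|\cos\omega w_i|\,d\omega
\leqslant\int F(\omega)\prod_i\Phi(\omega w_i)\,d\omega\\
&=\sum_\xi m(\xi)\Lambda(w\cdot\xi)\leqslant f(x)q(x).
\end{aligned}$$
The indicator of $[-\tau,\tau]$ is at most $\Lambda(z-\tau)+\Lambda(z)+\Lambda(z+\tau)$. Hence $\operatorname{rk}(x)/2^n\leqslant3f(x)q(x)$.

We turn to the norm. All the integers $t(x)+w\cdot\xi$ lie in $[-J,J]$ for some integer $J=2^{O(n\log n)}$. On $\{-J,\dots,J\}$, viewed as a cyclic group, the sign function is a difference of indicators of two intervals. Summing geometric series shows that on this set
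$$\operatorname{sign}(z)=\sum_{|j|\leqslant J}a_je^{\mathbf i\omega_jz},\qquad \omega_j=\frac{2\pi j}{2J+1},\qquad |a_j|=O\Big(\frac1{1+|j|}\Big).$$
Consequently,
$$q(x)=\sum_ja_je^{-\mathbf i\omega_j\theta}\Big(\prod_i\Phi(\omega_jw_i)\Big)e^{\mathbf i\omega_jw\cdot x}.$$
By (3.2) and Proposition 3.3, $\|q\|_\nu\leqslant((1+\sqrt2)/2)^n\sum_j|a_j|$. The last sum is $O(n\log n)$. □

The points of small rank are handled by giving each input a coordinate of its own, as in Freund & Schapire (1999).

PROOF (of Theorem 1.2). Let $K=(n\log n)^{2/3}(1+\sqrt2)^{2n/3}$. Given $f$, take $p$ from Lemma 3.4 and let $Z=\{x:\operatorname{rk}(x)\leqslant K\}$. Then $|Z|\leqslant K$, because a point of $Z$ with the largest $|t(x)|$ has rank at least $|Z|$. With $\mathbf e_x$ denoting the standard basis vectors indexed by the cube, define
$$\mathbf v_x=\Big(\big(\sqrt{\nu(T)}\,\chi_T(x)\big)_T,\ \mathbf e_x\Big),\qquad
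\mathbf u_f=\Big(\Big(\frac{\hat p(T)}{K\sqrt{\nu(T)}}\Big)_T,\ \sum_{y\in Z}f(y)\mathbf e_y\Big).$$
By (3.1), the vectors $\mathbf v_x$ have the stated inner products and norm $\sqrt2$. Moreover,
$$f(x)\langle\mathbf u_f,\mathbf v_x\rangle\geqslant\frac{\operatorname{rk}(x)}K+\mathbf 1[x\in Z]\geqslant1 .$$
Since $\|p\|_\nu=O(K^{3/2})$, we have $\|\mathbf u_f\|^2=\|p\|_\nu^2/K^2+|Z|=O(K)$. Thus $\operatorname{mc}(H_n)=O(\sqrt K)$. Finally, $\frac13\log_2(1+\sqrt2)=0.4238\ldots$ □

PROOF (of Corollary 1.5). In the notation above, $g=p/K+f\mathbf 1_Z$ satisfies $fg\geqslant1$. By Cauchy–Schwarz,
$$\sum_T|\hat g(T)|\leqslant\|p\|_\nu/K+\sqrt{|Z|}=O(\sqrt K).$$
Therefore $1\leqslant\mathbf E_\mu[fg]\leqslant O(\sqrt K)\max_T|\mathbf E_\mu[f\chi_T]|$. □

## 4. Halfspaces with Gaussian weights

This section analyzes one or two Gaussian linear forms on an arbitrary subset of the cube. Let $d\in\{1,2\}$. Let $V$ be a $d\times n$ matrix of independent centered Gaussians with standard deviation $1/(4n)$, and let $\theta$ be independent of $V$ and uniform on $[-\pi,\pi)^d$.

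Let $g:\mathbb R^d\to\mathbb R$ be bounded, measurable, and supported in $[-1,1]^d$. Let $G$ be its $2\pi$-periodization. The norms $\|G\|_1,\|G\|_2$ and the Fourier coefficients $\hat G(\ell)$, $\ell\in\mathbb Z^d$, refer to the uniform probability measure on a period.

LEMMA 4.1. *Let $S\subseteq\{-1,1\}^n$ be nonempty. Suppose that almost every $(V,\theta)$ is assigned, measurably, a function $p$ with $\|p\|_*\leqslant R$, $\ \mathbf E_S|p|\leqslant B$, and $g(Vx-\theta)p(x)\geqslant|g(Vx-\theta)|$ for all $x\in S$. Then*
$$\frac{\|G\|_1}2\leqslant B\sum_{\|\ell\|_\infty\leqslant4n^2}|\hat G(\ell)|+R\,\|G\|_2\sqrt{\frac{2(n+1)}{|S|}} .$$

PROOF. Let $\mathcal E$ be the event that $\sum_{i,j}|V_{ij}|\leqslant1$. By Markov's inequality, $\mathcal E$ has probability at least $1/2$. On $\mathcal E$, all the points $Vx-\theta$ lie in $[-\pi-1,\pi+1]^d$, where $G=g$. Since $\theta$ is uniform,
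$$\frac{\|G\|_1}2\leqslant\mathbf E_{V,\theta}\big[\mathbf 1_{\mathcal E}\cdot\mathbf E_{x\in S}\,G(Vx-\theta)p(x)\big].$$
Write $G=G_0+G_1$, where $G_0$ consists of the frequencies with $\|\ell\|_\infty\leqslant4n^2$. The contribution of $G_0$ is at most $B\|G_0\|_\infty$, which gives the first term.

For $G_1$, let $\boldsymbol\phi(x)=\big(\chi_T(x)/\binom n{|T|}^{1/2}\big)_T$, a vector of squared norm $n+1$. By Cauchy–Schwarz,
$$|\mathbf E_{x\in S}\,G_1(Vx-\theta)p(x)|\leqslant R\,\big\|\mathbf E_{x\in S}\,G_1(Vx-\theta)\boldsymbol\phi(x)\big\| . \tag{4.2}$$
Averaging first over $\theta$ and then over $V$, we find that
$$\mathbf E\big[G_1(Vx-\theta)G_1(Vx'-\theta)\big]=\sum_{\|\ell\|_\infty>4n^2}|\hat G(\ell)|^2\exp\Big(-\frac{\|\ell\|^2\|x-x'\|^2}{32n^2}\Big).$$
This nonnegative quantity is at most $\|G\|_2^2$ when $x=x'$, and at most $e^{-2n^2}\|G\|_2^2$ otherwise. So the norm in (4.2) has expected square at most
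$$(n+1)\|G\|_2^2\Big(\frac1{|S|}+e^{-2n^2}\Big)\leqslant\frac{2(n+1)\|G\|_2^2}{|S|}.$$
This gives the second term. □

LEMMA 4.3 (Lower tier). *Let $S\subseteq\{-1,1\}^n$ be nonempty. Suppose that every halfspace $f$ has a function $p$ with $fp\geqslant1$ on $S$, $\ \|p\|_*\leqslant R$, and $\mathbf E_S|p|\leqslant B$. Then $BR^2=\Omega(|S|/n^5)$.*

PROOF. Let $\Delta=32\pi(n+1)R^2/|S|$. If $\Delta>1$, we are done because $B\geqslant1$. Otherwise, apply Lemma 4.1 with $d=1$ and $g(y)=\operatorname{sign}(y)\,\mathbf 1[|y|\leqslant\Delta]$, using the function $p$ of the halfspace $\operatorname{sign}(Vx-\theta)$. Here $\|G\|_1=\|G\|_2^2=\Delta/\pi$. Since $g$ is odd, $|\hat G(\ell)|\leqslant|\ell|\Delta^2$. We obtain
$$\frac\Delta{2\pi}\leqslant O(Bn^4\Delta^2)+\frac\Delta{4\pi}.$$
Hence $B\Delta=\Omega(n^{-4})$, as claimed. □

Take $S$ to be the whole cube and $B=R$. Then Lemma 2.2, Lemma 4.3, and (2.1) already give $\operatorname{mc}(H_n)=\Omega(2^{n/3}/n^{5/3})$.

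REMARK 4.4. Typical Gaussian weights give no better exponent. Let $w_i,\theta$ be independent standard Gaussians. The set $Z=\{x:|w\cdot x-\theta|<2^{-n/3}\}$ has expected size at most $2^{2n/3}$. So with probability $1-o(1)$, we have $|Z|\leqslant n2^{2n/3}$ and $\|(w,\theta)\|^2\leqslant2n$. The family of halfspaces with such a representation has margin complexity $O(n2^{n/3})$, as witnessed by the vectors $(x,-1,\mathbf e_x)$ and $(2^{n/3}w,\,2^{n/3}\theta,\,\sum_{y\in Z}f(y)\mathbf e_y)$.

## 5. Polynomials on residue classes

We now prepare the construction of the upper tier. We find two sparse subsets of a grid such that any low-degree polynomial that is nearly nonnegative on one and nearly nonpositive on the other is small on the whole grid.

In this section and the next, $r$ is a sufficiently large integer, and
$$a=2^{800},\qquad h=a^2,\qquad D=8r,\qquad M=2^{53r}.$$
Using Bertrand's postulate, fix a prime $W$ with
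$$\frac{h^r}{288M^5}\leqslant W\leqslant\frac{h^r}{144M^5}. \tag{5.1}$$
Note that $W>h$. Let $\Gamma=\{0,1,\dots,h-1\}^r$. Norms and expectations of functions on $\Gamma$ refer to the uniform distribution.

LEMMA 5.2. *Every real polynomial $Q$ of degree at most $D$ satisfies $\|Q\|_\infty\leqslant M\|Q\|_2$ on $\Gamma$.*

PROOF. Let $\varphi_0=1,\varphi_1,\dots,\varphi_{h-1}$ be the orthonormal polynomials for the uniform distribution on $\{0,\dots,h-1\}$, with $\deg\varphi_k=k$. We claim that $|\varphi_k|\leqslant64^k$ on this set. Let $k\geqslant1$. If $h\leqslant8k$, the claim follows from $|\varphi_k|\leqslant\sqrt h$.

Otherwise, put $s=\lfloor h/(2k)\rfloor\geqslant h/(4k)$. At least $3h/4\geqslant ks+1$ points satisfy $|\varphi_k|\leqslant2$. Taking every $s$th of them gives points $y_0,\dots,y_k$ with $|y_i-y_j|\geqslant s|i-j|$. By Lagrange interpolation,
$$|\varphi_k|\leqslant2\sum_{i=0}^k\frac{(h/s)^k}{i!\,(k-i)!}\leqslant\frac{2(8k)^k}{k!}\leqslant2(8e)^k\leqslant64^k .$$

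On $\Gamma$, the polynomial $Q$ is a combination of the orthonormal products $\prod_j\varphi_{k_j}(u_j)$ with $\sum_jk_j\leqslant D$. There are at most $\binom{D+r}r\leqslant2^{9r}$ such products, each bounded by $64^D=2^{48r}$. Cauchy–Schwarz completes the proof. □

For $\lambda\in\{0,\dots,W-1\}^r$, define
$$U_\pm=\{u\in\Gamma:\lambda\cdot u\pm1\equiv0\pmod W\},\qquad A_\pm Q=\frac W{h^r}\sum_{u\in U_\pm}Q(u).$$

LEMMA 5.3 (Two residue classes). *There is a choice of $\lambda$ such that $A_\pm1\leqslant2$ and every real polynomial $Q$ of degree at most $D$ satisfies*
$$\|Q\|_\infty\leqslant4M^2\big(A_+Q^-+A_-Q^+\big).$$

PROOF. Choose $\lambda$ uniformly at random, and let $Y_u=W\cdot\mathbf 1[u\in U_+]-1$. Then $Y_0=-1$. For $u\neq0$, we have $\mathbf EY_u=0$ and $\mathbf EY_u^2=W-1$. For distinct nonzero $u,u'$, the variables $Y_u,Y_{u'}$ are independent unless $u'$ is a multiple of $u$ modulo $W$. In that case $u$ and $u'$ cannot both lie in $U_+$, so $\mathbf E[Y_uY_{u'}]=-1$.

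It follows that the absolute values in each row of the matrix $[\mathbf E\,Y_uY_{u'}]_{u,u'}$ sum to at most $2W$. Thus, for every function $Q$ on $\Gamma$,
$$\mathbf E_\lambda(A_+Q-\mathbf EQ)^2=h^{-2r}\,\mathbf E_\lambda\Big(\sum_uY_uQ(u)\Big)^2\leqslant2Wh^{-r}\|Q\|_2^2 .$$
The same holds for $A_-$.

The polynomials of degree at most $2D$ form a space of functions on $\Gamma$ of dimension at most $2^{17r}\leqslant M$. Sum the last inequality over an orthonormal basis of this space and over both signs. By (5.1), the total is at most $4MWh^{-r}\leqslant\eta^2$, where $\eta=1/(6M^2)$. So there is a single $\lambda$ for which
$$|A_\pm Q-\mathbf EQ|\leqslant\eta\|Q\|_2\qquad\text{whenever }\deg Q\leqslant2D. \tag{5.4}$$
In particular, $A_\pm1\leqslant2$.

Now let $\deg Q\leqslant D$. By homogeneity, we may assume that $\|Q\|_\infty=1$. Lemma 5.2 and (5.4) give $A_+|Q|\geqslant A_+(Q^2)\geqslant M^{-2}-\eta$. On the other hand,
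$$A_+|Q|+A_-|Q|=(A_+Q-A_-Q)+2(A_+Q^-+A_-Q^+),$$
and $A_+Q-A_-Q\leqslant2\eta$ by (5.4). Therefore $A_+Q^-+A_-Q^+\geqslant(M^{-2}-3\eta)/2=1/(4M^2)$. □

## 6. Beyond the cube root

Fix $\lambda$ as in Lemma 5.3. Let $b=2a^3$ and $n=4rb$. Partition the coordinates into a block $I_0$ of size $2rb$ and blocks $I_1,\dots,I_r$ of size $2b$. Define
$$\sigma_j(x)=\frac14\sum_{i\in I_j}x_i,\qquad L(x)=W\sigma_0(x)-\sum_{j=1}^r\lambda_j\sigma_j(x).$$
For $u\in\Gamma$ and $z\in\{0,\dots,rh\}$, consider the nonempty *slice*
$$X(u,z)=\{x\in\{-1,1\}^n:\sigma_0(x)=z,\ \sigma_1(x)=u_1,\ \dots,\ \sigma_r(x)=u_r\}.$$
Let $S=X(0,0)$. Then $L$ vanishes on $S$. Since $\binom{2b}b\geqslant4^b/(2\sqrt b)$, we have
$$\frac{|S|}{2^n}\geqslant\frac{(8a^3)^{-r/2}}{n+1}. \tag{6.1}$$
Each small block thus costs a factor of order $a^{3/2}$ in density. We will show that it gains a factor of order $h=a^2$ in norm.

**6.1. Reducing the degree.** Our first step is to show that on the slices, a function of bounded norm is close to a polynomial of degree $D$.

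LEMMA 6.2. *For every $p$ with $\|p\|_*\leqslant1$, there is a polynomial $P$ of degree at most $D$ such that $\sum_T|\hat P(T)|\leqslant\sqrt{n+1}$ and, for every slice,*
$$\mathbf E_{X(u,z)}|p-P|\leqslant(n+1)h^{-r}.$$

PROOF. A point of $X(u,z)$ has $n/2-2(z+\sum_ju_j)$ negative coordinates, which is an even number. So $\chi_T=\chi_{\overline T}$ on every slice. Put
$$P=\sum_{|T|\leqslant D}\hat p(T)\chi_T+\sum_{|T|\geqslant n-D}\hat p(T)\chi_{\overline T}.$$
The bound on the coefficients follows from (2.1). On every slice, $p-P$ agrees with $e=\sum_{D<k<n-D}p_k$, where $p_k=\sum_{|T|=k}\hat p(T)\chi_T$.

Fix a slice. Let $\mu$ be the product distribution whose coordinates have the same means as under the uniform distribution on that slice. These means lie between $0$ and $2h/b=1/a$. Hence $|\mathbf E_\mu[\chi_T\chi_{T'}]|\leqslant a^{-|T\triangle T'|}$. Bounding a quadratic form by its row sums gives
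$$\mathbf E_\mu p_k^2\leqslant\beta_k\binom nk\sum_{|T|=k}\hat p(T)^2,\qquad \beta_k=\mathbf E_{T'}\,a^{-|T\triangle T'|}.$$
In the definition of $\beta_k$, the set $T$ is any fixed $k$-set and $T'$ is a uniformly random $k$-set.

By complementation, $\beta_k=\beta_{n-k}$. Let $k\leqslant n/2$, and list the elements of $T'$ in random order. Any $j$ given positions all hold elements of $T$ with probability at most $(k/n)^j$. Since $|T\triangle T'|=2|T'\setminus T|$,
$$\beta_k\leqslant\mathbf E\prod_{i\in T'}\big(a^{-2}+\mathbf 1[i\in T]\big)\leqslant\Big(\frac1{a^2}+\frac kn\Big)^k .$$
If $D<k\leqslant n/a^2$, this is at most $(2/a^2)^D\leqslant a^{-8r}$. If $n/a^2<k\leqslant n/2$, it is at most $(3/4)^{8ra}\leqslant a^{-8r}$. By Cauchy–Schwarz, $\mathbf E_\mu e^2\leqslant(n+1)a^{-8r}$.

A binomial distribution with integer mean has its mode at the mean. Therefore
$$\mu(X(u,z))\geqslant\frac{(2b+1)^{-r}}{n+1}\geqslant\frac{a^{-4r}}{n+1}.$$
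Conditioned on the slice, $\mu$ is uniform. So $\mathbf E_{X(u,z)}e^2\leqslant(n+1)^2a^{-4r}=(n+1)^2h^{-2r}$, and the lemma follows. □

**6.2. Amplification.** We can now prove the main property of $L$.

LEMMA 6.3 (Upper tier). *For sufficiently large $r$, every function $p$ with $pL\geqslant0$ on the cube satisfies*
$$\mathbf E_S|p|\leqslant2^{-r}\cdot\frac{|S|}{2^n}\cdot\|p\|_* .$$

PROOF. We may assume that $\|p\|_*=1$. Take $P$ from Lemma 6.2.

For $x\in S$, let $N_j$ be the set of negative coordinates of $x$ in $I_j$. Then $|N_0|=rb$, and $|N_j|=b$ for $j\geqslant1$. Obtain a random point $x^{u,z}\in X(u,z)$ by negating a uniformly random $2z$-subset of $N_0$ and, independently, a uniformly random $2u_j$-subset of each $N_j$, $j\geqslant1$. If $x$ is uniform in $S$, then $x^{u,z}$ is uniform in $X(u,z)$, by symmetry within the blocks.

The intersection of a fixed $k$-subset of an $m$-set with a random $y$-subset has size $\iota$ satisfying $\mathbf E(-1)^\iota=\mathcal K_{k,m}(y)$, where
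$$\mathcal K_{k,m}(y)=\sum_{i=0}^k\binom ki(-2)^i\prod_{l=0}^{i-1}\frac{y-l}{m-l}.$$
Hence, for fixed $x$, the expectation of $P(x^{u,z})$ equals
$$P_x(u,z)=\sum_T\hat P(T)\chi_T(x)\,\mathcal K_{|T\cap N_0|,\,rb}(2z)\prod_{j=1}^r\mathcal K_{|T\cap N_j|,\,b}(2u_j).$$
This is a polynomial in $(u,z)$ of total degree at most $D$, and we use it for real $z$ as well.

We next bound its derivative in $z$. For $u\in\Gamma$, the factors with $j\geqslant1$ are expectations of signs, so they lie in $[-1,1]$. For the remaining factor, we have $m=rb\geqslant2D$ and $k\leqslant D$. When $y\in[0,m]$, each ratio $(y-l)/(m-l)$ lies in $[-1,1]$, so each product of ratios has derivative at most $D/(m-D)\leqslant1$ in absolute value. Thus $|\mathcal K'_{k,m}(y)|\leqslant3^D$, and
$$\Big|\frac{\partial P_x}{\partial z}(u,z)\Big|\leqslant2\cdot3^D\sqrt{n+1}\qquad(u\in\Gamma,\ 0\leqslant z\leqslant rh). \tag{6.4}$$

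Now define
$$Q_x(u)=P_x\Big(u,\frac{\lambda\cdot u}W\Big).$$
This is a polynomial in $u$ of degree at most $D$, with $Q_x(0)=P(x)$.

Let $u\in U_+$. Then $z=(\lambda\cdot u+1)/W$ is an integer in $[0,rh]$. On $X(u,z)$ we have $L=1$, and hence $p\geqslant0$. Therefore $P_x(u,z)\geqslant-\mathbf E|(p-P)(x^{u,z})|$, and (6.4) gives
$$Q_x^-(u)\leqslant\frac{2\cdot3^D\sqrt{n+1}}W+\mathbf E|(p-P)(x^{u,z})| .$$
Average over $x\in S$, and apply Lemma 6.2 together with $W\leqslant h^r$. This yields
$$\mathbf E_{x\in S}\,Q_x^-(u)\leqslant\delta,\qquad\text{where }\delta=\frac{3^{D+1}(n+1)}W .$$
For $u\in U_-$, the number $z=(\lambda\cdot u-1)/W$ is again an integer in $[0,rh]$, and $L=-1$ on $X(u,z)$. The same argument gives $\mathbf E_{x\in S}\,Q_x^+(u)\leqslant\delta$.

Apply Lemma 5.3 to each $Q_x$ and average over $x$:
$$\mathbf E_S|P|=\mathbf E_{x\in S}|Q_x(0)|\leqslant4M^2\delta\,(A_+1+A_-1)\leqslant16M^2\delta .$$
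Also $\mathbf E_S|p-P|\leqslant\delta$, by Lemma 6.2. Using (5.1) and $M^73^D\leqslant2^{384r}$, we conclude that
$$\mathbf E_S|p|\leqslant17M^2\delta=O(n)\,2^{384r}a^{-2r}.$$
By (6.1),
$$\frac{2^n}{|S|}\,\mathbf E_S|p|\leqslant O(n^2)\Big(\frac{2^{386}}{\sqrt a}\Big)^r=O(n^2)\,2^{-14r}.$$
Since $n=4rb$ and $b$ is a constant, this is at most $2^{-r}$ for large $r$. □

Combining the two tiers gives the main result of this section.

THEOREM 1.3 (Restated). *There is an absolute constant $\epsilon>0$ such that $\operatorname{mc}(H_n)\geqslant2^{(1/3+\epsilon)n}$ for all sufficiently large $n$.*

PROOF. First let $n=4rb$ and $R=\operatorname{mc}(H_n)$. Given a halfspace $f=\operatorname{sign}t$, consider $\operatorname{sign}(CL+t)$ for a large real number $C$. This halfspace equals $\operatorname{sign}L$ where $L\neq0$, and equals $f$ where $L=0$. Applying Lemma 2.2 to it gives a function $p$ such that $\|p\|_*\leqslant R$, $\ pL\geqslant0$ everywhere, and $fp\geqslant1$ on $S$.

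By Lemma 6.3, the hypothesis of Lemma 4.3 holds with $B=2^{-r-n}|S|R$. Therefore
$$R^3=\Omega(2^{n+r}/n^5).$$

For general $n$, take $r=\lfloor n/(4b)\rfloor$ and note that $H_{4rb}$ is a submatrix of $H_n$. The theorem follows for any $\epsilon<1/(12b)$, and in particular for $\epsilon=1/(16b)=2^{-2405}$. □

## 7. Intersections of two halfspaces

In Lemma 4.3, the test function $g$ has mean zero, but its first moment cannot vanish because $g(y)$ has the sign of $y$. For a quadrant, any number of moments can vanish. This is a dual form of an observation of Minsky & Papert (1969). For $y\in\mathbb R^2$, let $s(y)=1$ if $y_1,y_2>0$, and $s(y)=-1$ otherwise.

LEMMA 7.1. *For every $k\geqslant1$, there is a bounded probability density $\mu$ on $[-1,1]^2$ such that $\int\mu sP=0$ for all polynomials $P$ of degree less than $k$.*

PROOF. As $\mu$ ranges over bounded densities, the vectors $\big(\int\mu s\,y_1^iy_2^j\big)_{i+j<k}$ form a convex set. Suppose that this set omits the origin. Then some nonzero linear functional is nonnegative on it. Equivalently, some nonzero polynomial $P$ satisfies $sP\geqslant0$ almost everywhere on the square, and hence everywhere on the square off the axes.

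Write $P=y_2^{\,j}P_1$, where $P_1(y_1,0)$ is not identically zero. Near a point $(y_1,0)$ with $0<y_1<1$ and $P_1(y_1,0)\neq0$, the function $s$ changes sign with $y_2$, so $j$ is odd. Near such a point with $-1<y_1<0$, the function $s$ is constant, so $j$ is even. This is a contradiction. □

THEOREM 1.6 (Restated). $\operatorname{mc}(H_n^{\wedge})=2^{n/2-o(n)}$.

PROOF. Let $R=\operatorname{mc}(H_n^\wedge)$. Trivially, $R\leqslant2^{n/2}$. Fix $k$, take $\mu$ from Lemma 7.1, and put
$$\Delta=2^{-n/(2k+2)},\qquad g(y)=\mu(y/\Delta)\,s(y).$$
With constants depending only on $k$, we have $\|G\|_1=\Theta(\Delta^2)$ and $\|G\|_2=\Theta(\Delta)$. The moments of $g$ of order less than $k$ vanish, so Taylor's theorem gives $|\hat G(\ell)|\leqslant\Delta^2(\Delta\|\ell\|_1)^k$.

For almost every $(V,\theta)$, the function $x\mapsto s(Vx-\theta)$ is an intersection of two halfspaces. By Lemma 2.2 and (2.1), we may apply Lemma 4.1 with $d=2$, $\ S=\{-1,1\}^n$, and $B=R$. Dividing the resulting inequality by $\Delta^2$ gives
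$$1\leqslant R\cdot O_k\Big(n^{2k+4}\Delta^k+\frac{\sqrt n\,2^{-n/2}}\Delta\Big)=R\cdot O_k(n^{2k+4})\,2^{-nk/(2k+2)}.$$
Hence $\liminf_n\frac1n\log_2R\geqslant k/(2k+2)$. Since $k$ is arbitrary, the proof is complete. □
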